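\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Dimension of the Neuron Manifold\\ Below and Above the Topological Critical Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We prove a formula for the dimension of the neuron distribution of an infinitely wide layer trained by online SGD on high-dimensional isotropic inputs. The formula allows arbitrary labels and arbitrary bounded feedback from the rest of the network. It holds on both sides of the topological critical point $\eta K=1$, above which an update can fold the neuron manifold. In a steady state the neurons occupy a fraction $\kappa^*$ of the input dimensions, and $\kappa^*$ is determined by one scalar equation. Below the critical point, persistent gradient noise forces $\kappa^*\le 1/(2-\eta K)$. Small steps therefore remove about half of the dimensions or more, although each step preserves the topology. In a teacher--student problem we show that the constant $1/2$ is sharp, and that large steps give $\kappa^*=1$ even from a low-dimensional initialization. In this setting the simplification that has been attributed to topological breakdown already occurs before the breakdown, and folding can undo it.
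\end{abstract}

\section{Introduction}

A wide layer is a cloud of points, one for each neuron, and training applies a sequence of maps to this cloud. \citet{yang} proved that, for a permutation-equivariant rule with Lipschitz constant $K$, these maps are homeomorphisms as long as the learning rate satisfies $\eta K<1$. They called $1/K$ the \emph{topological critical point}. Above it the maps can fold. They proposed that folding makes the neuron manifold progressively simpler, and they left open how to describe training in that regime.

Topology alone cannot decide whether the cloud becomes simpler. Homeomorphisms can press a ball arbitrarily close to a point, and repeated folds can spread a curve over a square. What counts the distinguishable neurons is the \emph{dimension}: the exponent with which the fraction of neurons in a small ball scales with its radius. Computing such a dimension from the dynamics is the Kaplan--Yorke problem. Its classical solution for random systems \citep{ly} assumes invertible maps that are drawn independently. Training violates both assumptions, because large steps fold and each gradient depends on the whole current network.

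We solve the problem for online SGD in the limit of large input dimension $d$, with the usual step size $\eta$ of order $1/d$. One step stretches the neighborhood of a neuron by a factor $J$ along the current input. We show that:
\begin{enumerate}[itemsep=1pt,topsep=2pt,leftmargin=20pt]
\item The fraction of neurons in a small ball around a typical neuron is given, to leading exponential order, by an explicit function of the factors $J$ along that neuron's trajectory (Theorem~\ref{thm:main}). Neither invertibility nor stationarity is needed.
\item If $J$ has a limiting distribution and the weight decay is $\lambda$, the dimension is $\kappa^*d$, where $\kappa^*$ is the largest $\kappa\in[0,1]$ with
\[
\E\log(1-\kappa+\kappa J^2)\ge 2\lambda\kappa .
\]
This gives a collapsed, a fractal and a space-filling phase, with explicit boundaries (Theorem~\ref{thm:steady}).
\item Below the topological critical point, $\kappa^*\le 1/(2-\eta K)$ for Gaussian initialization, whatever the task (Theorem~\ref{thm:half}).
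\item A sine network trained with small steps learns its teacher and has an explicit $\kappa^*$ that can be arbitrarily close to $1/2$. With large steps the same network has $\kappa^*=1$ (Theorem~\ref{thm:sine}).
\end{enumerate}
The core of the proof is that the entropy of the cloud, viewed as a function of time and scale, obeys a \textbf{Hamilton--Jacobi equation}. The equation comes from the freshness of the input direction alone, which is why it survives both feedback and folding.

Section~\ref{sec:background} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:theory} states the general results, Section~\ref{sec:examples} applies them to networks, and Section~\ref{sec:discussion} discusses their meaning and limits. The proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:background}

\paragraph{Simplification by Training.} \citet{chen} give conditions under which gradient noise attracts SGD to networks with merged neurons. \citet{gatmiry} prove collapse to a single feature for label-noise SGD on linearly independent inputs. \citet{liang} study the collapse of the effective width in mean-field ReLU networks, and \citet{ziyin} study the irreversibility caused by finite steps. \citet{camuto} bound from above the fractal dimension of the stationary law of the whole parameter vector. Our object is different: it is the distribution of neurons within one trained network, and we bound its dimension from both sides.

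\paragraph{Dimension Formulas.} \citet{ky} conjectured that the dimension of an attractor is the value of $j$ at which $j$-dimensional volumes stop growing. The upper bound holds in great generality \citep{do}. Equality can fail for deterministic maps, and \citet{ly} proved it for independent random diffeomorphisms under a nondegeneracy condition. Volume growth rates are explicit for isotropic random matrices \citep{newman} and isotropic Brownian flows \citep{lejan,bh}. For Brownian flows of gradient type they predict a dimension close to $d/2$, which is the precedent for our constant $1/2$.

\paragraph{High-Dimensional Limits.} With steps of order $1/d$, the overlaps between neurons in teacher--student models follow deterministic equations \citep{ss,bgj,arnaboldi}. These describe the cloud at its coarsest scale. To reach finer scales we borrow three ideas from Bayesian inference: concentration of posterior overlaps \citep{barbier}, Gaussianity of random projections \citep{df,rp}, and the Hamilton--Jacobi approach to free energies \citep{mourrat}. In those works a fixed signal is observed more and more. Here the signal is a neuron, and the time variable of the equation is the training time.

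\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} A neuron is a point $x=(w,a)\in\R^d\times\R^n$. Here $w$ holds its incoming weights, and $a$ holds a fixed number $n\ge0$ of other parameters, such as a bias and outgoing weights. We put $D=d+n$. The closed ball of radius $r$ around $x$ is $B(x,r)$, and $\Ent$ is differential entropy. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$, all other parameters being fixed.

\paragraph{Problem Setting.} The layer at step $t$ is a probability measure $\mu_t$ on $\R^D$. Let $\F_t$ be the history of training before step $t$. At step $t$ an input $z_t$ arrives, and every neuron is moved by the same map:
\begin{equation}\label{eq:rule}
w\mapsto e^{-\lambda/d}\Big(w+\frac1d\,g_t(w\cdot z_t,a)\,z_t\Big),\qquad
a\mapsto e^{-\lambda/d}\Big(a+\frac1d\,k_t(w\cdot z_t,a)\Big).
\end{equation}
The constant $\lambda\ge0$ is the weight decay, and $z_t,g_t,k_t$ are $\F_{t+1}$-measurable. Section~\ref{sec:examples} writes SGD in this form. We follow one neuron $X_t=(W_t,A_t)$, where $X_0\sim\mu_0$ is independent of the training history. Given that history, $X_t$ has law $\mu_t$. Its \emph{local entropy} at radius $e^{-u}$ and its \emph{stretch factor} are
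\begin{equation}
\cE_t(u)=-\frac1d\log\mu_t\big(B(X_t,e^{-u})\big),\qquad
J_t=1+\partial_1g_t(W_t\cdot z_t,A_t).
\end{equation}
Thus $\cE_t(u)/u$ is the dimension seen at radius $e^{-u}$, as a fraction of $d$. We assume the following, with a constant $C_0$ that does not depend on $d$ or $t$.
\begin{itemize}[itemsep=1pt,topsep=2pt,leftmargin=13pt]
\item \textbf{(P1) Fresh Inputs}: $z_t$ is uniform on the sphere of radius $\sqrt d$ and independent of $\F_t$.
\item \textbf{(P2) Regularity}: $g_t$, $k_t$ and their first two derivatives are bounded by $C_0$. The functions may depend in any way on $z_t$, on the label, on $\mu_t$ and on the past.
\item \textbf{(P3) Initial Dimension}: $\E|X_0|^4\le C_0$, and $|X_0|\le C_0$ w.h.p. There is $\kappa_0\in(0,1]$ such that, for each $u\ge0$, we have $|\cE_0(u)-\kappa_0u|\le C_0$ w.h.p.
\end{itemize}
No smallness of $C_0$ is required, so $J_t$ may vanish or be negative.

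A \emph{Gaussian initialization} has $W_0\sim\cN(0,\Pi/d_0)$, where $\Pi$ is an orthogonal projection of rank $d_0$ and $d_0/d\to\kappa_0$, and has $A_0$ bounded and independent of $W_0$. It satisfies P3 (Appendix~\ref{sec:basic}). The standard choice is $\Pi=I$.

Some statements use one more property.
\begin{itemize}[itemsep=1pt,topsep=2pt,leftmargin=13pt]
\item \textbf{(P4) Steady State}: The empirical distribution of $J_0,\dots,J_{\lfloor\tau d\rfloor}$ converges weakly in probability to a fixed law $\nu$, as first $d\to\infty$ and then $\tau\to\infty$.
\end{itemize}

\section{Dimensional Properties of Learning}\label{sec:theory}

Two lemmas explain the mechanism. Both concern a smooth version of the local entropy. For a probability measure $\mu$ and a point $x$, put
\begin{equation}\label{eq:f}
f(\mu,x,u)=\frac1d\,\mathrm{KL}\Big(\cN(x,\theta^{-2}I)\,\Big\|\,\mu*\cN(0,\theta^{-2}I)\Big),
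\qquad \rho=e^u,\quad\theta=\rho\sqrt d .
\end{equation}
Write $f_t(u)=f(\mu_t,X_t,u)$, and let primes on $f$ denote derivatives in $u$. We will see that $f_t$ and $\cE_t$ differ by a bounded amount.

The first lemma says that neurons which cannot be told apart at a given resolution are all at nearly the same distance from each other. That distance is read off from the slope of $f$.

\begin{lemma}[Equidistance]\label{lem:replica}
Let $X\sim\mu$ and $Y=\theta X+N$, where $N$ is an independent standard Gaussian vector. Let $X'$ be a conditionally independent copy of $X$ given $Y$. For each $u_1>0$ there is $C$, independent of $\mu$ and $d$, such that
\[
\int_0^{u_1}\E\Big|\frac{\rho^2}{2}|X-X'|^2-f'(\mu,X,u)\Big|\,du\le C\big(1+\E|X|^2\big)d^{-1/4}.
\]
\end{lemma}

An equidistant cloud looks Gaussian along a fresh random direction. Up to weight decay and a negligible change in $a$, the update \eqref{eq:rule} acts only along that direction, through the scalar map $h\mapsto h+g_t(h,a)$. One step therefore reduces to a one-dimensional computation. Define
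\begin{equation}
\ell(\kappa,J)=\tfrac12\log\big(1-\kappa+\kappa J^2\big),\qquad 0\le\kappa\le1 .
\end{equation}

\begin{lemma}[One Step]\label{lem:scalar}
Let $T(h)=h+g(h)$, where $|g|,|g'|\le C_0$ and $g'$ is $C_0$-Lipschitz. Let $H\sim\cN(\omega,c)$, $c\ge0$, and let $N\sim\cN(0,1)$ be independent of $H$. Put
\[
\psi=\Ent\big(\rho T(H)+N\big)-\Ent(\rho H+N),\qquad \kappa=\frac{\rho^2c}{1+\rho^2c}.
\]
For each $\delta\in(0,1/4)$ there is $u_0=u_0(\delta,C_0)\ge0$ such that, whenever $\rho\ge e^{u_0}$,
\begin{enumerate}[label=\roman*.,itemsep=0pt,topsep=2pt]
\item $\psi\le\E\,\ell\big((1-\delta)\kappa,T'(H)\big)+2\delta$;
\item $\psi\ge\E\,\ell\big(\kappa,T'(H)\big)-\delta$ if $\kappa\le1-\delta$;
\item $\psi\ge-\frac12\log(2+\rho^2C_0^2)$.
\end{enumerate}
\end{lemma}

Now define the concave functions
\begin{equation}
\Lambda_t(\kappa)=\ell(\kappa,J_t)-\lambda\kappa,\qquad
L_{s,t}(\kappa)=\frac1d\sum_{r=s}^{t-1}\Lambda_r(\kappa).
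\end{equation}
In the time $\tau=t/d$, the two lemmas lead to the equation $\partial_\tau f=\Lambda_t(\partial_uf)$ at fine scales. Proposition~\ref{prop:hj} in the appendix is the precise statement. Solving the equation gives the main theorem.

\subsection{The Dimension Formula}

\begin{theorem}[Main]\label{thm:main}
Assume P1--P3. Put $\bar\kappa_0=\kappa_0$ and $\bar\kappa_s=1$ for $s\ge1$, and define
\begin{equation}\label{eq:formula}
F_t(u)=\min_{0\le s\le t}\ \max_{0\le\kappa\le\bar\kappa_s}\big\{\kappa u+L_{s,t}(\kappa)\big\}.
\end{equation}
For every $\varepsilon>0$ there is $C=C(\varepsilon,C_0,\lambda,n)$ with the following property. For all $\tau,\bar u>0$ and $t=\lfloor\tau d\rfloor$, w.h.p.,
\[
|\cE_t(u)-F_t(u)|\le C+\varepsilon(\tau+u)\qquad\text{for all }u\in[0,\bar u].
\]
\end{theorem}

The quantity $L_{s,t}(\kappa)$ measures the growth of $\kappa d$-dimensional volumes between steps $s$ and $t$. The maximum in \eqref{eq:formula} counts the balls needed to cover the linearized image of the cloud from step $s$, and the minimum picks the tightest such bottleneck. The theorem says that, to leading order, nothing else limits the entropy. In particular, overlaps created by folding cause no further loss.

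\begin{theorem}[Three Phases]\label{thm:steady}
Assume P1--P4, and assume that $\Lambda(\kappa)=\int\ell(\kappa,J)\,\nu(dJ)-\lambda\kappa$ is not identically zero. Put
\[
\kappa^*=\sup\{\kappa\in[0,1):\Lambda(\kappa)\ge0\}.
\]
For every $\varepsilon>0$ and all sufficiently small $\vartheta>0$,
\begin{equation}\label{eq:dim}
\lim_{\tau\to\infty}\limsup_{d\to\infty}\ \mathbb P\left(\Big|\frac{\cE_{\lfloor\tau d\rfloor}(\vartheta\tau)}{\vartheta\tau}-\kappa^*\Big|>\varepsilon\right)=0 .
\end{equation}
Moreover:
\begin{enumerate}[label=\roman*.,itemsep=0pt,topsep=2pt]
\item (collapsed) $\kappa^*=0$ if and only if $\int J^2\,d\nu\le1+2\lambda$;
\item (space-filling) $\kappa^*=1$ if and only if $\int\log|J|\,d\nu\ge\lambda$;
\item (fractal) otherwise $\kappa^*$ is the unique zero of $\Lambda$ in $(0,1)$.
\end{enumerate}
\end{theorem}

The excluded case is $\lambda=0$ with $|J|=1$ $\nu$-almost surely, as happens when the gradients die out. Outside that case, $\kappa^*$ depends only on $\nu$ and $\lambda$, and it can be smaller or larger than $\kappa_0$. Equation~\eqref{eq:dim} concerns the radii $e^{-\vartheta\tau}$ that training has had time to reach. At much smaller radii a diffeomorphic image of $\mu_0$ still has its initial dimension.

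\subsection{Below the Topological Critical Point}

Let $\eta K$ be a bound on $|\partial_1g_t|$. This is the Lipschitz constant of the increment $w\mapsto g_t(w\cdot z_t,a)z_t/d$, so it plays the same role as in the bi-Lipschitz estimate of \citet{yang}. The next theorem needs no other information about the task.

\begin{theorem}[Half-Dimension Bound]\label{thm:half}
Assume P1, P2, a Gaussian initialization, and $\eta K<1$.
\begin{enumerate}[label=\roman*.,itemsep=1pt,topsep=2pt]
\item For every $\varepsilon>0$ there is $C$ such that the following holds for every $\tau>0$ with probability at least $1-\varepsilon-o(1)$. Put $t=\lfloor\tau d\rfloor$ and $\Sigma=\frac1d\sum_{r<t}(J_r-1)^2$. There is $u\in[\Sigma/8,C\Sigma]$ with
\[
\cE_t(u)\le\frac{u}{2-\eta K}+C+\varepsilon\tau .
\]
\item Under the assumptions of Theorem~\ref{thm:steady}, $\displaystyle\kappa^*\le\frac1{2-\eta K}$.
\end{enumerate}
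\end{theorem}

Part i needs no steady state. It is informative whenever the gradient noise persists, in the sense that $\Sigma$ grows in proportion to $\tau$. The bound tends to $1/2$ as $\eta K\to0$. A smaller step delays the loss of dimension, but does not prevent it.

\section{Examples: Wide Layers and a Sine Network}\label{sec:examples}

\subsection{The First Layer of a Network}

Write $a=(b,o)$ for the bias and the outgoing weights, and let the layer compute $\int o\,\sigma(w\cdot z+b)\,\mu_t(dx)$. Feed this vector to any differentiable trainable network and loss. Let $\Gamma_t$ be the gradient of the loss with respect to the output of the layer. Mean-field SGD with step $\gamma/d$ is \eqref{eq:rule} with
\[
g_t(h,a)=-\gamma\,(\Gamma_t\cdot o)\,\sigma'(h+b),\qquad
k_t(h,a)=\big(g_t(h,a),\,-\gamma\,\sigma(h+b)\,\Gamma_t\big).
\]
Suppose that $\Gamma_t$, $\sigma$ and the first three derivatives of $\sigma$ are bounded. If $\lambda>0$, then outgoing weights that start bounded stay bounded. After a cutoff in $o$ that does not affect the dynamics, P2 holds for every $\gamma>0$. The same is true for any $\lambda\ge0$ if the outgoing weights are bounded and frozen.

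\subsection{A Sine Network}

We now verify P4 and compute $\kappa^*$ in a problem with full feedback. Fix $\alpha>\beta>0$ and a unit vector $w_*$. The network and the labels are
\[
\hat y_t(z)=\alpha\int\sin(w\cdot z)\,\mu_t(dw),\qquad y_t=\beta\sin(w_*\cdot z_t)+\zeta_t,
\]
where the $\zeta_t$ are independent and uniform on $[-1,1]$. SGD on the square loss, without weight decay, is
\begin{equation}\label{eq:sine}
w\mapsto w+\frac\gamma d\,\big(y_t-\hat y_t(z_t)\big)\cos(w\cdot z_t)\,z_t .
\end{equation}

\begin{theorem}\label{thm:sine}
Start \eqref{eq:sine} from a Gaussian initialization with any $\kappa_0\in(0,1]$. The assumptions of Theorem~\ref{thm:steady} hold for all sufficiently small and all sufficiently large $\gamma>0$.
\begin{enumerate}[label=\roman*.,itemsep=1pt,topsep=2pt]
\item For small $\gamma$, every step is a diffeomorphism, and the excess risk is $O(\gamma)$ in the limit $d\to\infty$ and then $\tau\to\infty$. With $v_*=2\log(\alpha/\beta)$,
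\begin{equation}\label{eq:explicit}
\lim_{\gamma\to0}\kappa^*=\frac12\left[1-\frac{(1-e^{-v_*})(1-e^{-v_*-2})}{v_*\,(1-e^{-2v_*-2})}\right].
\end{equation}
\item For large $\gamma$, we have $\kappa^*=1$.
\end{enumerate}
\end{theorem}

As $\alpha/\beta$ ranges over $(1,\infty)$, the right side of \eqref{eq:explicit} takes every value in $(0,1/2)$. So the constant $1/2$ in Theorem~\ref{thm:half} is sharp, even among runs that learn their target. In part ii the neurons spread so far that the output tends to zero, and the target is not learned.

\section{Discussion}\label{sec:discussion}

\paragraph{Topology.} Our results agree with the theorems of \citet{yang}, but in our setting they reverse the proposed interpretation. In the regime where the topology is preserved, persistent noise always leaves the cloud with less than full dimension. A steady state that keeps every dimension under such noise requires $\eta K\ge1$.

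\paragraph{Phase Transition.} A fold appears when $J$ changes sign. For $\kappa<1$ the function $\ell(\kappa,J)$ is smooth at $J=0$, so the formula has no singularity there. The phase boundaries for the dimension are instead $\E J^2=1+2\lambda$ and $\E\log|J|=\lambda$. Both can be estimated along the trajectory of a single neuron.

\paragraph{Limitations.} The width is infinite before $d$ grows. A finite layer populates balls of mass $e^{-d\cE}$ only if its width is exponential in $d$. The dimension is found to leading order, so $\kappa^*=0$ does not imply exact merging. We use one fresh isotropic input per step and a smooth activation, which leaves out full-batch training, Adam and ReLU. Property P4 is proved here only for the sine network; Theorem~\ref{thm:main} and part i of Theorem~\ref{thm:half} do not use it.

\appendix
\section{Proofs of Theoretical Results}\label{sec:proofs}

We take $d\ge n$. In Appendices~\ref{sec:basic}--\ref{sec:mainproof}, constants $C$ depend only on $C_0,\lambda,n$. Constants $C'$, and those implicit in $O(\cdot)$, may also depend on $\delta$, $\tau$ and a largest scale $u_1$.

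For a measure $\mu$, a point $x$ and a standard Gaussian vector $N\in\R^D$, put $\xi=x'-x$ and
\[
\cZ=\int e^{\theta N\cdot\xi-\theta^2|\xi|^2/2}\,\mu(dx'),\qquad
\varphi(u)=\frac1d\log\cZ,\qquad S=\frac{\theta N\cdot\xi-\theta^2|\xi|^2}{d}.
\]
Then $f=-\E_N\varphi$. Let $\langle\cdot\rangle$ be the average over $x'$ with the normalized weights in $\cZ$. When $x=X\sim\mu$, this is the posterior given $Y=\theta X+N$. A posterior sample $X'$ is called a \emph{replica}. The pair $(X',Y)$ has the same law as $(X,Y)$, so
\begin{equation}\label{eq:bayes}
X'\sim\mu\quad\text{and}\quad N':=N-\theta\xi\ \text{ is standard Gaussian.}
\end{equation}
Differentiation in $u$ gives
\begin{equation}\label{eq:derivs}
\varphi'=\langle S\rangle,\qquad
\varphi''=d\,\big\langle(S-\langle S\rangle)^2\big\rangle+\langle S\rangle-\rho^2\langle|\xi|^2\rangle .
\end{equation}
Gaussian integration by parts gives $f'=\rho^2\E_N|\langle\xi\rangle|^2$, a case of the identity of \citet{verdu}.

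\subsection{Basic Estimates}\label{sec:basic}

\begin{lemma}\label{lem:basic}
Assume P1--P3 and fix $\tau,u_1$. Then $\E|X_t|^4\le C(1+\tau)^4$ for $t\le\tau d$. W.h.p., for all $t\le\tau d$ and $u\in[0,u_1+2]$,
\[
0\le f_t(u)\le u+C\log(2+\tau),\qquad |f_0(u)-\kappa_0u|\le C,\qquad 0\le f_t'(u)\le C',\qquad f_t''(u)\le C',
\]
and $|f_t(u)-\cE_t(u)|\le C$ when $u$ is an integer.
\end{lemma}

\begin{proof}
By \eqref{eq:rule}, $|W_{t+1}|^2\le|W_t|^2+(2C_0|W_t\cdot z_t|+C_0^2)/d$. So each step increases $(1+|W_t|^2)^{1/2}$ by at most $(C_0|G_t|+C_0^2)/d$, where $G_t$ is the component of $z_t$ along $W_t$. By P1 the $G_t$ are independent and identically distributed, with $\E G_t^4\le3$. Also $|A_t|\le|A_0|+C_0\tau$. This gives the moment bound, and $\max_{t\le\tau d}|X_t|\le C(1+\tau)$ w.h.p.

Let $r=e^{-u}$ and partition $\R^D$ into cubes $Q$ of side $r/\sqrt D$. If $x\in Q$, then $\mu(B(x,r))\ge\mu(Q)$. Hence, for every $x'$ and every $R\ge r$,
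\begin{equation}\label{eq:cubes}
\int\frac{e^{-d|x-x'|^2/(4R^2)}}{\mu(B(x,r))}\,\mu(dx)\le\sum_Q\sup_{x\in Q}e^{-d|x-x'|^2/(4R^2)}\le(CR/r)^D,
\end{equation}
because the sum factors over the coordinates. Take $x'=0$ and $R=1+\tau$. Markov's inequality gives, with probability at least $1-e^{-d}$,
\[
\cE_t(u)\le\frac Dd\big(u+\log(CR)\big)+\frac{|X_t|^2}{4R^2}+1 .
\]
Next take $R=r$ and integrate \eqref{eq:cubes} over $x'\sim\mu_t$. With probability at least $1-e^{-d}$,
\[
\int e^{-\theta^2|\xi|^2/4}\,\mu_t(dx')\le C^D\mu_t(B(X_t,r)).
\]
Since $\theta N\cdot\xi\le|N|^2+\theta^2|\xi|^2/4$, this yields $f_t\ge\cE_t-C$. Restricting $\cZ$ to $B(X_t,r)$ and applying Jensen's inequality yields $f_t\le\cE_t+1/2$. Take a union bound over $t$ and integer $u$. The bounds on $f_t$ and $f_0$ extend to real $u$ because $f_t$ is nondecreasing.

Finally, $\langle e^{\theta^2|\xi|^2/4}\rangle\le e^{|N|^2}/\cZ$, so Jensen's inequality gives $\rho^2\E_N\langle|\xi|^2\rangle\le4(2+f)$. Therefore $f'\le4(2+f)$, and \eqref{eq:derivs} gives $f''\le8(2+f)$.
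\end{proof}

The comparison of $f$ with $\cE$ holds w.h.p.\ at each fixed $u$ and does not use P3. For a Gaussian initialization, the divergence \eqref{eq:f} is the sum of a $w$-part and an $a$-part. The first tends in probability to $\frac{\kappa_0}2\log(1+e^{2u}/\kappa_0)$. The second is nonnegative with mean $O(d^{-1}\log d)$. Hence P3 holds.

\subsection{Proof of Lemma~\ref{lem:replica}}

Put $M=C'(1+\E|X|^2)$. By \eqref{eq:bayes}, $\E\langle|S|\rangle$ and $\rho^2\E\langle|\xi|^2\rangle$ are at most $M$ for $u\le u_1+1$. Integrating \eqref{eq:derivs} and enlarging $M$, we get
\[
\int_0^{u_1+1}\E\big\langle(S-\varphi')^2\big\rangle\,du\le\frac Md,\qquad\int_0^{u_1+1}\E|\varphi''|\,du\le M .
\]
The Gaussian Poincar\'e inequality gives $\E(\varphi-\E_N\varphi)^2\le\theta^2d^{-2}\E|\langle\xi\rangle|^2\le M/d$. For $0<b\le1$, the derivative $\varphi'(u)$ differs from $(\varphi(u+b)-\varphi(u))/b$ by at most $\int_u^{u+b}|\varphi''|$. Hence
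\[
\int_0^{u_1}\E|\varphi'+f'|\,du\le C'M\Big(b+\frac1{b\sqrt d}\Big).
\]
Take $b=d^{-1/4}$. It follows that $\int_0^{u_1}\E\langle|S+f'|\rangle\,du\le C'Md^{-1/4}$. Finally,
\[
S=-\frac{\rho^2|\xi|^2}2+\frac{|N|^2-|N'|^2}{2d},
\]
and by \eqref{eq:bayes} the last term is $O(d^{-1/2})$ in $L^1$. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}

First fix $M$ and suppose $\rho^2c\le M$. By Taylor's theorem, $\rho(T(H)-T(\omega))$ differs from $\rho T'(\omega)(H-\omega)$ by at most $CM/\rho$ in $L^2$. We use the following bound of \citet{pw}: for real random variables $V,V'$ independent of $N$,
\[
|\Ent(V+N)-\Ent(V'+N)|\le C(1+\|V\|_2+\|V'\|_2)\|V-V'\|_2 .
\]
As $\rho\to\infty$, it gives, uniformly in $g$, $\omega$ and $c\le M/\rho^2$,
\begin{equation}\label{eq:linear}
\psi=\frac12\log\frac{1+\rho^2cT'(\omega)^2}{1+\rho^2c}+o(1)=\E\,\ell(\kappa,T'(H))+o(1).
\end{equation}
Taking $M=1/\delta$ proves ii.

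For i, note that
\begin{equation}\label{eq:reg}
\ell((1-\delta)\kappa,J)\ge\tfrac12\log(\delta+1-\kappa+\kappa J^2)-\delta .
\end{equation}
So \eqref{eq:linear} proves i when $\rho^2c\le M$, for any fixed $M$ and large $\rho$.

Now suppose $\rho^2c>M$. Partition $\R$ into intervals of length $R$, and let $I$ be the interval containing $\rho H$. A uniform point of $I$ has standard deviation at most $\rho\sqrt c+R$. Gaussians maximize entropy for a given variance, so the Shannon entropy of $I$ is at most
\[
\Ent(\rho H)-\log R+R/\sqrt M .
\]
Given $I$, the variable $\rho T(H)$ lies in an interval $I'$ of length at most $R|T'(H)|+C_0R^2/\rho$. Comparison with the density proportional to $\exp(-\mathrm{dist}(\cdot,I')^2/(2R))$ gives
\[
\Ent(\rho T(H)+N\mid I)\le\E\log\Big(R|T'(H)|+C_0R^2/\rho+\sqrt{2\pi R}\Big)+\frac1{2R}.
\]
Add the last two bounds and use $\Ent(\rho H+N)\ge\Ent(\rho H)$. We obtain
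\[
\psi\le\E\log\Big(|T'(H)|+C_0R/\rho+\sqrt{2\pi/R}\Big)+\frac1{2R}+\frac R{\sqrt M}.
\]
Choose $R$, then $M$, then $\rho$ large. The right side is then at most $\frac12\E\log(T'(H)^2+\delta/2)+\delta$. We may also take $M$ so large that $1-\kappa+\kappa J^2\ge J^2-\delta/2$ for $|J|\le1+C_0$. Now \eqref{eq:reg} proves i.

For iii, let $V=\rho T(H)+N'$, with $N'$ another independent standard Gaussian. In terms of mutual information, $\psi=\mathsf I(H;V)-\mathsf I(H;\rho H+N)$. The chain rule gives
\[
-\psi\le\mathsf I(H;\rho H+N\mid V)\le\tfrac12\log\E(\rho H+N-V)^2\le\tfrac12\log(2+\rho^2C_0^2).\qquad\qed
\]

\subsection{The Hamilton--Jacobi Inequalities}

Fix $\delta\in(0,1/4)$, the number $u_0$ from Lemma~\ref{lem:scalar}, and $u_1>u_0$. For $p\ge0$ and $|J|\le1+C_0$, put
\[
\ell^+(p,J)=\ell\big((1-\delta)\min(p,1),J\big)+2\delta .
\]
Let $\ell^-(p,J)$ equal $\ell(p,J)-\delta$ for $p\le1-2\delta$, and $-\frac12\log(2+e^{2u_1}C_0^2)$ for $p\ge1-\delta$. In between, take the convex combination of these two expressions with weights linear in $p$. Both functions are bounded and continuous. In the notation of Lemma~\ref{lem:scalar}, for $u\in[u_0,u_1]$,
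\begin{equation}\label{eq:sandwich}
\E\,\ell^-(\kappa,T'(H))\le\psi\le\E\,\ell^+(\kappa,T'(H)).
\end{equation}

\begin{proposition}\label{prop:hj}
Assume P1--P3. For $0\le s\le s'\le\tau d$ and intervals $I\subset[u_0,u_1]$,
\begin{align}
\int_I(f_{s'}-f_s)&\le\frac1d\sum_{r=s}^{s'-1}\int_I\big[\ell^+(f_r',J_r)-\lambda f_r'\big]+o(1),\label{eq:sub}\\
\int_I(f_{s'}-f_s)&\ge\frac1d\sum_{r=s}^{s'-1}\int_I\big[\ell^-(f_r',J_r)-\lambda f_r'\big]-o(1).\label{eq:super}
\end{align}
Moreover, $\frac1d\sum_{r<\lfloor\tau d\rfloor}\int_{u_0}^{u_1}(f_r'-1)_+=o(1)$. The errors tend to zero in probability, uniformly in $s,s',I$.
\end{proposition}

\begin{proof}
Multiplying all neurons by $e^{-\lambda/d}$ shifts $f$ by $\lambda/d$ in $u$. So the increment before weight decay is
\[
\Delta_r(u)=d\,\big[f_{r+1}(u+\lambda/d)-f_r(u)\big].
\]

\emph{Step 1: reduction to one coordinate.} Index the neurons by their initial positions, and apply the increment of $w$ before that of $a$. Let $N'$ be as in \eqref{eq:bayes} for the intermediate configuration, conditionally on $\F_{r+1}$. The increment of $a$ changes $\xi$ by a vector $\xi_1$ that is supported on the last $n$ coordinates and has $|\xi_1|\le2C_0/d$. It changes the exponent in $\cZ$ by
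\[
\Xi=\theta N'\cdot\xi_1-\theta^2|\xi_1|^2/2,\qquad|\Xi|\le C'd^{-1/2}(1+|N'_a|),
\]
where $N'_a$ is standard Gaussian in $\R^n$. Since $|\log\langle e^\Xi\rangle|\le\langle e^{|\Xi|}-1\rangle$, it contributes $O(d^{-1/2})$ to $\Delta_r(u)$ in $L^2$.

The increment of $w$ moves neurons only along the unit vector $e=(z_r/\sqrt d,0)$. Put $H=W_r\cdot z_r$ and $H^+=H+g_r(H,A_r)$. Split $Y=\theta X_r+N$ into its projection $Y_\perp$ onto $e^\perp$ and its remaining coordinate $\rho H+N_e$. The variable $N_e$ is standard Gaussian and independent of $(\F_{r+1},X_r,Y_\perp)$. Let $\langle\cdot\rangle_\perp$ be the posterior given $(\F_{r+1},Y_\perp)$. For $V=H$ or $V=H^+$, with replica $V'$, define
\[
\iota(V)=-\log\Big\langle e^{\rho N_e(V'-V)-\rho^2(V'-V)^2/2}\Big\rangle_\perp .
\]
The factor of $\cZ$ that comes from $e^\perp$ is unchanged by the step. Therefore
\begin{equation}\label{eq:cavity}
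\Delta_r(u)=\E_N\big[\iota(H^+)-\iota(H)\big]+O_{L^2}(d^{-1/2}).
\end{equation}
Completing the square and applying Jensen's inequality give
\[
-N_e^2/2\le\iota(V)\le N_e^2/2+\rho^2\langle(V'-V)^2\rangle_\perp .
\]
The variables $V'$ and $V$ have the same law and bounded fourth moments. So $\iota(V)$ and $\Delta_r(u)$ are bounded in $L^2$, uniformly in $d,r,u$.

\emph{Step 2: that coordinate is Gaussian.} Choose $r<\lfloor\tau d\rfloor$ and $u\in[u_0,u_1]$ uniformly and independently of everything else, and include them in all conditionings. Put $P=f_r'(u)$. Let $\chi\in\{0,1\}$ be any measurable function of $(r,u,\F_r,X_r)$; it may depend on $d$. We claim that
\begin{equation}\label{eq:tested}
\limsup_{d\to\infty}\E\big[\chi\,(\Delta_r(u)-\ell^+(P,J_r))\big]\le0,\qquad
\limsup_{d\to\infty}\E\big[\chi\,(\ell^-(P,J_r)-\Delta_r(u))\big]\le0 .
\end{equation}

Let $\pi_\perp$ and $\pi$ be the conditional laws of $(H,\chi,P,A_r)$ given $(\F_{r+1},Y_\perp)$ and given $(\F_{r+1},Y)$. By Bayes' rule, $\pi$ is $\pi_\perp$ reweighted by the function
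\begin{equation}\label{eq:tilt}
h\mapsto\exp\big(-(\rho H+N_e-\rho h)^2/2\big)
\end{equation}
of the first coordinate. The random measures $\pi_\perp$ are tight, because their mean measures have bounded first moments. The functions $g_r$ lie in a compact subset of $C^1_{\mathrm{loc}}$. From any subsequence we can therefore extract a further one along which $(u,g_r,\pi_\perp,H,\chi,P,A_r,N_e)$ converges in law. In the limit, given $(u,g_r,\pi_\perp)$, the tuple $(H,\chi,P,A_r)$ still has law $\pi_\perp$, and $N_e$ is an independent standard Gaussian. Reweighting by \eqref{eq:tilt} is continuous. Hence $\pi$ converges jointly with these variables, and so does a sequence $(H^j,\chi^j,P^j,A^j)_{j\ge1}$ of independent samples from $\pi$.

Before the limit, these samples come from replicas $X^j=(W^j,A^j)$ given $Y$. The posterior given $Y$ depends on the history only through $\F_r$. So the replicas and their marks $\chi^j,P^j$ are jointly independent of $z_r$, and $H^j=W^j\cdot z_r$. For $i\ne j$, Lemma~\ref{lem:replica} gives $\rho^2|X^i-X^j|^2/2-P^i\to0$ in probability. By \eqref{eq:bayes}, $|A^i-A^j|=O(1/\theta)$ in probability.

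In the limit, then, all $A^j$ coincide and all $P^j$ have a common value $\kappa$. Finitely many projections of $z_r$ are asymptotically Gaussian, and the pairwise distances determine the covariances of the differences. Thus, given $u$ and the marks, the sequence $(H^j-H^1)_j$ has the law of $\sqrt\kappa\,(G^j-G^1)_j/\rho$, with independent standard Gaussians $G^j$. The law of large numbers identifies the limiting $\pi$. It is the product of a Gaussian of variance $\kappa/\rho^2$, a law on $\{0,1\}$, the point mass at $\kappa$, and a point mass in $\R^n$.

Undo the strictly positive weight \eqref{eq:tilt}. The limiting $\pi_\perp$ is a product with the same last three factors, so $P=\kappa$. If $\kappa=0$, its first factor is a point mass. Otherwise that factor has a density proportional to
\[
\exp\Big(-\frac{\rho^2}2\big(\kappa^{-1}-1\big)h^2+\text{a linear term in }h\Big).
\]
Since $\pi_\perp$ is a probability measure, $\kappa<1$. In both cases the first factor is a Gaussian whose variance $c$ satisfies $\kappa=\rho^2c/(1+\rho^2c)$.

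The variables $\iota(H^+)$, $\iota(H)$ and $\ell^\pm(P,J_r)$ are continuous functions of the convergent tuple and are bounded in $L^2$. So their expectations against $\chi$ converge. In the limit, given $(u,g_r,\pi_\perp)$, the mark $\chi$ is independent of $(H,N_e)$. The conditional mean of $\iota(H^+)-\iota(H)$ is the quantity $\psi$ of Lemma~\ref{lem:scalar} for $T(h)=h+g_r(h,A_r)$. Now \eqref{eq:sandwich} and \eqref{eq:cavity} prove \eqref{eq:tested}. Since every limit has $P<1$, the last assertion of the proposition follows from the bound on $f_r'$ in Lemma~\ref{lem:basic}.

\emph{Step 3: summation.} Let $m_r(u)$ be the conditional mean of $\Delta_r(u)-\ell^+(f_r'(u),J_r)$ given $(\F_r,X_0)$. It depends on $X_0$ only through $X_r$. Taking $\chi=\mathbf 1\{m_r(u)>0\}$ in \eqref{eq:tested} gives
\[
\frac1d\sum_r\int_{u_0}^{u_1}\E\,(m_r)_+\to0 .
\]
For fixed $I$, the variables $\int_I[\Delta_r-\ell^+(f_r',J_r)-m_r]$ are martingale differences bounded in $L^2$. By Doob's inequality, their partial sums divided by $d$ are uniformly $o(1)$. On the event of Lemma~\ref{lem:basic}, telescoping gives
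\[
\frac1d\sum_{r=s}^{s'-1}\int_I\Delta_r=\int_I(f_{s'}-f_s)+\frac\lambda d\sum_{r=s}^{s'-1}\int_If_r'+O(1/d).
\]
This proves \eqref{eq:sub} for fixed $I$, and \eqref{eq:super} follows in the same way. On the same event, the integrals in both inequalities are $C'$-Lipschitz in the endpoints of $I$. A finite grid of endpoints gives uniformity in $I$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

The function $\cE_t$ is nondecreasing and $F_t$ is $1$-Lipschitz. By Lemma~\ref{lem:basic}, it therefore suffices to compare $f_t(u)$ with $F_t(u)$ at one fixed integer $u$. Fix $\delta\in(0,1/4)$. We will show that, w.h.p.,
\begin{equation}\label{eq:goal}
|f_t(u)-F_t(u)|\le u_0+C\log(2+\tau)+3\delta(\tau+u),
\end{equation}
which implies the theorem. Taking $\kappa=0$ or $s=t$ in \eqref{eq:formula} shows that $0\le F_t(u)\le u$. So we may assume $u>u_0$.

For $\kappa\le1-\delta$ we have $|\Lambda_r'(\kappa)|\le C/\delta$. With this $C$, choose $u_1=u+C\tau/\delta+3$. We work on the event of Lemma~\ref{lem:basic} and use Proposition~\ref{prop:hj}; the rest of the argument is deterministic. Applying \eqref{eq:sub} and \eqref{eq:super} to short intervals, and using $|f_r'|\le C'$, gives
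\begin{equation}\label{eq:timelip}
\sup_{[u_0,u_1]}|f_r-f_{r'}|\le C'|r-r'|/d+o(1).
\end{equation}
We will cut time into $O(1/b)$ blocks of at most $bd$ steps each, where $b$ is small and is fixed before $d\to\infty$.

\paragraph{Upper bound.} Fix $s\le t$, and put $\hat\kappa=\min(\bar\kappa_s,1-\delta)$. Let $\kappa$ maximize
\[
G(\kappa)=\frac{\kappa u}{1-\delta}+L_{s,t}(\kappa)
\]
on $[0,\hat\kappa]$. Optimality gives $\kappa G'(\kappa)=\hat\kappa\,G'(\kappa)_+\ge0$. Define a path of scales and an average along it:
\[
c_r=u+(1-\delta)L_{r,t}'(\kappa),\qquad\Phi_r=\int_{c_r}^{c_r+1}f_r .
\]
Then $c_t=u$, $c_s=(1-\delta)G'(\kappa)$ and $c_r\le u_1-3$. By concavity of $\Lambda_r$, for all $p\ge0$,
\begin{equation}\label{eq:tangent}
\ell^+(p,J_r)-\lambda p\le\Lambda_r(\kappa)+\Lambda_r'(\kappa)\big((1-\delta)p-\kappa\big)+2\delta+C'(p-1)_+ .
\end{equation}

Consider a block $[i,j]$ on which $c_r>u_0$. Put $I=[c_i,c_i+1]$ and $\bar p=\int_If_j'$. Then
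\[
\Phi_j-\Phi_i=\int_I(f_j-f_i)-(1-\delta)L'_{i,j}(\kappa)\,\bar p+O(b^2).
\]
By \eqref{eq:timelip}, $\int_If_r'=\bar p+O(b)+o(1)$ throughout the block. Insert \eqref{eq:sub} and \eqref{eq:tangent}; the terms containing $\bar p$ cancel. Now sum over blocks. If $c_r>u_0$ on $[s',t]$ for some $s'\ge s$, then
\[
f_t(u)\le\Phi_t\le\Phi_{s'}+\frac1d\sum_{r=s'}^{t-1}\big[\Lambda_r(\kappa)-\kappa\Lambda_r'(\kappa)\big]+2\delta\tau+O(b)+o(1).
\]
Each summand is at least $\Lambda_r(0)=0$. We may therefore extend the sum back to $r=s$, where it equals $G(\kappa)-\kappa G'(\kappa)$.

If $c_r>u_0$ on all of $[s,t]$, take $s'=s$. By Lemma~\ref{lem:basic} and $(1-\delta)\bar\kappa_s\le\hat\kappa$,
\[
\Phi_s\le\bar\kappa_sc_s+C\log(2+\tau)\le\kappa G'(\kappa)+C\log(2+\tau).
\]
Otherwise let $s'$ be the step after the last one with $c_r\le u_0$. Then $\Phi_{s'}\le u_0+C\log(2+\tau)$. In both cases, for small $b$ and large $d$,
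\[
f_t(u)\le G(\kappa)+u_0+C\log(2+\tau)+2\delta\tau .
\]
Finally, $G(\kappa)\le\kappa u+L_{s,t}(\kappa)+\delta u$. All errors are uniform in $s$ and $\kappa$, so minimizing over $s$ gives the upper half of \eqref{eq:goal}.

\paragraph{Lower bound.} For $0\le r\le t$, define
\[
Q_r(v)=\max_{0\le\kappa\le1-3\delta}\big\{\kappa(u-v)+L_{r,t}(\kappa)-\kappa^2\big\}.
\]
By strong concavity, the maximizer $\kappa_r(v)$ is unique and $\frac12$-Lipschitz in $v$, and $Q_r'=-\kappa_r$. Using $\kappa_r(v)$ as a candidate in $Q_{r+1}$ gives
\begin{equation}\label{eq:Q}
Q_{r+1}(v)-Q_r(v)\ge-\Lambda_r(\kappa_r(v))/d .
\end{equation}
Put $\Psi_r=f_r+Q_r$. Let $G_r$ be its minimum on $[u_0,u_1]$, and let $v_r$ be the smallest minimizer. We have $\Psi_r''\le C'$ almost everywhere, and $\Psi_r$ satisfies \eqref{eq:timelip}. For $v\ge u_1-3$ we have $\kappa_r(v)=0$, so $\Psi_r$ is nondecreasing there and $v_r\le u_1-3$.

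Consider a block $[i,j]$ with $v_j\ge u_0+1$, and put $I=[v_j,v_j+b]$. Since $\Psi_j'(v_j)=0$, we have $\Psi_j\le G_j+C'b^2$ on $I$. For $r$ in the block and large $d$, it follows that
\[
\Psi_r\le G_j+C'b\ \text{ on }I,\qquad\Psi_r\ge G_j-C'b\ \text{ on }[u_0,u_1].
\]
For $v\in I$ we also have $\Psi_r(v\pm\sqrt b)\le\Psi_r(v)\pm\sqrt b\,\Psi_r'(v)+C'b$. Together these bounds give $|\Psi_r'|\le C'\sqrt b$ on $I$. Thus, for small $b$,
\[
f_r'(v)=\kappa_r(v)+O(\sqrt b)\le1-2\delta\qquad(v\in I).
\]
The integrand in \eqref{eq:super} is therefore at least $\Lambda_r(\kappa_r(v))-\delta-C'\sqrt b$. Add \eqref{eq:Q} and average over $I$:
\[
G_i\le\frac1b\int_I\Psi_i\le G_j+C'b^2+(\delta+C'\sqrt b)\frac{j-i}d+o(1).
\]

Apply this estimate block by block, going backward from $t$. Stop at the first endpoint $s$ with $v_s<u_0+1$ or $s=0$. Since $Q_t(u)=0$, for small $b$ and large $d$ we get
\[
f_t(u)\ge G_t\ge G_s-\delta\tau-1 .
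\]
If $v_s<u_0+1$, use $f_s\ge0$. If $s=0$, use $f_0(v)\ge\kappa_0v-C$. In either case,
\[
G_s\ge\max_{0\le\kappa\le(1-3\delta)\bar\kappa_s}\{\kappa u+L_{s,t}(\kappa)\}-u_0-C\ge(1-3\delta)F_t(u)-u_0-C .
\]
The last inequality holds because the function in braces is concave and vanishes at zero. Since $F_t(u)\le u$, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:steady}}

All limits are taken in probability, first in $d$ and then in $\tau$. By P4 and equicontinuity, $L_{s,t}(\kappa)/\tau-(1-s/t)\Lambda(\kappa)$ tends to zero uniformly in $s\le t$ and $\kappa\le1-\delta$. By concavity, restricting $\kappa$ to this range lowers each maximum in \eqref{eq:formula} by at most a fraction $\delta$. Let $\delta\to0$. Theorem~\ref{thm:main} then shows that $\cE_t(\vartheta\tau)/(\vartheta\tau)$ tends to $\min(D_1,D_2)$, where
\[
D_1=\sup_{0\le\kappa<\kappa_0}\Big\{\kappa+\frac{\Lambda(\kappa)}\vartheta\Big\},\qquad
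D_2=\min_{0\le c\le1}\sup_{0\le\kappa<1}\Big\{\kappa+\frac{c\Lambda(\kappa)}\vartheta\Big\}
=\sup_{0\le\kappa<1}\Big\{\kappa+\frac{\min(0,\Lambda(\kappa))}\vartheta\Big\}.
\]
The last equality is the minimax theorem.

The function $\Lambda$ vanishes at zero. It is strictly concave unless $J^2=1$ almost surely, in which case it equals $-\lambda\kappa$ with $\lambda>0$. In both cases it is positive on $(0,\kappa^*)$, and negative and decreasing on $(\kappa^*,1)$. Hence $D_2\to\kappa^*$ as $\vartheta\to0$. If $\kappa^*>0$, then $D_1\to\infty$, and in every case $D_1\ge0$. This proves \eqref{eq:dim}. The three cases follow from
\[
\Lambda'(0)=\frac12\int(J^2-1)\,d\nu-\lambda,\qquad\Lambda(1^-)=\int\log|J|\,d\nu-\lambda .\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:half}}

Put $s_r=J_r-1$ and $\Omega_t=\frac1d\sum_{r<t}(s_r-\lambda)$. We first show that the mean stretch cannot exceed the weight decay for long:
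\begin{equation}\label{eq:stein}
\limsup_{d\to\infty}\E\,e^{\Omega_t}\le C(1+\tau).
\end{equation}

Hold the training history fixed, and let $M_r=\partial W_r/\partial W_0$ and $B_r=\partial A_r/\partial W_0$. By P2, one step increases the squared norm of a tangent vector $(\xi_w,\xi_a)$ by at most $C((z_r\cdot\xi_w)^2+|\xi_a|^2)/d$. By P1 and induction, $\E(\|M_r\|_F^2+\|B_r\|_F^2)\le de^{C\tau}$. Put $T_r=\tr(M_r\Pi)/d_0$, so that $T_0=1$. Differentiating \eqref{eq:rule} gives
\[
T_{r+1}=e^{-\lambda/d}\Big(T_r+\frac{s_r\,z_r^\top M_r\Pi z_r+\nabla_ag_r^\top B_r\Pi z_r}{d\,d_0}\Big).
\]
Given $(\F_r,X_0)$, the quadratic form has mean $d_0T_r$ and variance at most $2\|M_r\|_F^2$. The vector $B_r\Pi z_r$ has mean squared norm at most $\|B_r\|_F^2$. Therefore
\[
T_{r+1}=e^{-\lambda/d}(1+s_r/d)\,T_r+O_{L^1}(d^{-3/2}),
\]
and so $T_t-e^{\Omega_t}\to0$ in $L^1$. Gaussian integration by parts in $W_0$ gives $\E T_t=\E[W_0\cdot W_t]$. By Lemma~\ref{lem:basic} this is at most $C(1+\tau)$, which proves \eqref{eq:stein}.

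Put $\kappa_1=1/(2-\eta K)$ and $\phi(\kappa,s)=\ell(\kappa,1+s)-\kappa s$. Then $\phi(\kappa,0)=0$ and
\[
\partial_s\phi=\frac{\kappa s\,[1-\kappa(2+s)]}{1+\kappa(2s+s^2)},\qquad
-\partial_\kappa\phi=\frac{s^2\,[2\kappa(2+s)-1]}{2\,[1+\kappa(2s+s^2)]}.
\]
Let $|s|\le\eta K$, so that $\kappa_1(2+s)\ge1$. The first identity gives $\phi(\kappa_1,s)\le0$, and $\phi(\kappa,s)<0$ if $\kappa>\kappa_1$ and $s\ne0$. The second gives $s^2/8\le-\partial_\kappa\phi(\kappa_1,s)\le Cs^2$, with $C$ depending on $\eta K$.

For i, choose $u=-\frac1d\sum_{r<t}\partial_\kappa\phi(\kappa_1,s_r)$. It lies in $[\Sigma/8,C\Sigma]$, and $\Sigma\le\tau$. By concavity in $\kappa$, for all $\kappa\in[0,1]$,
\[
\kappa u+L_{0,t}(\kappa)=\kappa u+\kappa\Omega_t+\frac1d\sum_{r<t}\phi(\kappa,s_r)\le\kappa_1u+(\Omega_t)_+ .
\]
By \eqref{eq:stein}, $\Omega_t\le\log(C(1+\tau)/\varepsilon)$ with probability at least $1-\varepsilon-o(1)$. Theorem~\ref{thm:main}, with $\bar u=C\tau$ and a smaller $\varepsilon$, now gives i.

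For ii, P4 and \eqref{eq:stein} imply $\int(J-1)\,d\nu\le\lambda$. Hence $\Lambda(\kappa)\le\int\phi(\kappa,J-1)\,d\nu$, which is negative for $\kappa>\kappa_1$ unless $\nu$ is the point mass at $1$. In that remaining case $\lambda>0$ and $\kappa^*=0$. \qed

\subsection{Proof of Theorem~\ref{thm:sine}}

The residual is bounded by $\alpha+\beta+1$. So P2 holds, and every step is a diffeomorphism when $\gamma(\alpha+\beta+1)<1$.

\paragraph{The coarse dynamics.} For $m\in\R$ and $b,v\ge0$, let $Z,G_1,G_2$ be standard Gaussians and let $\zeta$ be uniform on $[-1,1]$, all independent. Put
\begin{gather*}
\omega=mZ+\sqrt b\,G_1,\qquad H=\omega+\sqrt v\,G_2,\qquad r=\beta\sin Z+\zeta-\alpha e^{-v/2}\sin\omega,\\
g=\gamma r\cos H,\qquad\bar g=\gamma re^{-v/2}\cos\omega,\qquad s=-\gamma r\sin H .
\end{gather*}
Thus $\bar g$ is the mean of $g$ over $G_2$. Let $(m,b,v)(\tau)$ start at $(0,0,1)$ and solve
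\begin{equation}\label{eq:ode}
\dot m=\E[\bar gZ],\qquad\dot b=\E\big[2\bar g\sqrt b\,G_1+\bar g^2\big],\qquad\dot v=2v\,\E s+\E(g-\bar g)^2 .
\end{equation}
The right sides are sums of polynomials times exponentials of polynomials in $(m,b,v)$. They grow at most linearly on $\{b,v\ge0\}$, and this set is forward invariant. So the solution exists for all time.

We claim that, as $d\to\infty$, the empirical law of $J_0,\dots,J_{\lfloor\tau d\rfloor}$ converges to the average over $[0,\tau]$ of the law of $1+s$. We also claim that the excess risk converges to
\[
R(m,b,v)=\tfrac12\E\big(\beta\sin Z-\alpha e^{-v/2}\sin\omega\big)^2 .
\]

To see this, we build an auxiliary process. Put $\bar W_0=0$, $\omega_t=\bar W_t\cdot z_t$ and $\tilde r_t=y_t-\alpha e^{-v(t/d)/2}\sin\omega_t$. Update
\[
\bar W_{t+1}=\bar W_t+\frac\gamma d\,\tilde r_t\,e^{-v(t/d)/2}\cos(\omega_t)\,z_t .
\]
Let $\tilde W_t$ and $\tilde W_t'$ follow \eqref{eq:sine} with residual $\tilde r_t$, starting from $W_0$ and from an independent copy of it. Consider the Gram matrix of
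\[
w_*,\quad\bar W_t,\quad\tilde W_t-\bar W_t,\quad\tilde W_t'-\bar W_t .
\]
On bounded sets its increments have second moment $O(d^{-2})$. Their conditional mean is $1/d$ times a smooth function of $t/d$ and the Gram matrix, up to $o(1/d)$; this function is obtained by replacing $z_t$ with a Gaussian vector in the inner products. By the inequalities of Doob and Gronwall, the Gram matrix converges uniformly on $[0,\tau]$ to the solution of the resulting differential equation, as in \citet{ss} and \citet{bgj}.

In that solution, $w_*\cdot\bar W=m$ and $|\bar W|^2=m^2+b$. The last two vectors have squared norm $v$ and are orthogonal to each other and to the first two. Indeed, this holds at time zero, and substituting it satisfies the equation: the cross terms have zero drift because $g-\bar g$ and $G_2$ are centered given all other variables, and the remaining entries give \eqref{eq:ode} because $\E[\sqrt v\,G_2g]=v\,\E s$.

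Write a squared conditional mean as a product over the two copies $\tilde W_t,\tilde W_t'$. The convergence of the Gram matrix then gives, uniformly for $t\le\tau d$,
\[
\E\Big(\E\big[\sin(\tilde W_t\cdot z_t)\mid\F_{t+1}\big]-e^{-v(t/d)/2}\sin\omega_t\Big)^2\to0 .
\]
Put $\epsilon_t=\E|W_t-\tilde W_t|^2$. The true residual differs from $\tilde r_t$ by at most $C\epsilon_t+o(1)$ in mean square. Expanding one step gives $\epsilon_{t+1}\le(1+C/d)\epsilon_t+o(1/d)$, so $\epsilon_t\to0$. This proves the claim about the risk. The claim about $J$ follows from it and from the law of large numbers for bounded martingale differences.

\paragraph{Small steps: convergence.} In the time $\gamma\tau/\alpha$, equation \eqref{eq:ode} reads
\begin{equation}\label{eq:gf}
\dot m=-\partial_mR,\qquad\dot b=-4b\,\partial_bR+O(\gamma),\qquad\dot v=-4v\,\partial_vR+O(\gamma),
\end{equation}
and its right side is smooth in $(m,b,v,\gamma)$. First set $\gamma=0$. Then $b$ stays zero and $v$ stays positive. With $A=\alpha e^{-v/2}$, we have $R=R_0-\beta Ap(m)+\frac12A^2q(m)$, where $R_0$ is a constant and
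\[
p(m)=\E[\sin Z\sin mZ]=e^{-(1+m^2)/2}\sinh m,\qquad q(m)=\E\sin^2mZ=e^{-m^2}\sinh m^2 .
\]
The risk is nonincreasing and immediately drops below $R_0$. From then on $Ap(m)$ is bounded below by a positive constant, which confines the orbit to a compact subset of $\{m>0,\ v\ge0\}$. By LaSalle's principle, its limit set is a connected set of equilibria.

At an equilibrium, $A=2\beta p'/q'$, and $q'>0$. So $\partial_AR=Aq-\beta p$ has the sign of
\[
\big(\log(p^2/q)\big)'=\frac2m\big(m\coth m-m^2\coth m^2\big).
\]
This is the sign of $1-m$, because $x\coth x$ is increasing. The only equilibrium with $v>0$ therefore has $m=1$ and $A=\beta$, that is, $v=v_*$.

An equilibrium with $v=0$ has $A=\alpha$. If it had $m\ge1$, then $\partial_AR\le0$, and the Cauchy--Schwarz bound $p(m)^2\le q(1)q(m)\le q(m)^2$ would give $\alpha\le\beta$. So it has $m<1$ and $\partial_vR<0$. Near such equilibria $v$ increases, so the orbit cannot converge to a set of them. It therefore converges to $(1,0,v_*)$.

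This point is linearly stable for \eqref{eq:gf}, whose linearization is block triangular. The Hessian of $R$ in $(m,v)$ is positive definite, because $Z\cos Z$ and $\sin Z$ are linearly independent. The remaining eigenvalue is $-4\partial_bR=-2\beta^2\E\cos^2Z<0$. By persistence of stable equilibria and continuous dependence on $\gamma$, for small $\gamma$ the orbit converges to an equilibrium within $O(\gamma)$ of $(1,0,v_*)$. This proves P4, with $\nu$ the law of $1+s$ at that equilibrium, and it proves the bound on the risk.

\paragraph{Small steps: the dimension.} At the equilibrium, the last equation of \eqref{eq:ode} gives $\E s=-\E(g-\bar g)^2/(2v)$. Taylor expansion of $\ell$ gives, uniformly in $\kappa\in(0,1]$,
\[
\frac{2\Lambda(\kappa)}\kappa=(1-2\kappa)\,\E s^2-\frac{\E(g-\bar g)^2}{v}+O(\gamma^3).
\]
As $\gamma\to0$, we have $r\to\zeta$ and $\omega\to Z$, and $\E\zeta^2=1/3$. Therefore
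\[
\frac{\E s^2}{\gamma^2}\to\frac{1-e^{-2v_*-2}}6,\qquad
\frac{\E(g-\bar g)^2}{\gamma^2}\to\frac{(1-e^{-v_*})(1-e^{-v_*-2})}6 .
\]
So $\Lambda$ is not identically zero, and its positive zero converges to \eqref{eq:explicit}.

\paragraph{Large steps.} We have
\[
\Var(\cos H\mid\omega)=\tfrac12(1-e^{-v})(1-e^{-v}\cos2\omega)\ge\tfrac12(1-e^{-v})^2,
\qquad|\E s|\le\gamma(\alpha+\beta)e^{-v/2}.
\]
Hence, for $v\ge1$,
\[
\dot v\ge-2\gamma(\alpha+\beta)+\frac{\gamma^2(1-e^{-1})^2}{6}.
\]
For large $\gamma$ this is positive, so $v\to\infty$. Then $(r,\,H\bmod2\pi)$ converges in law to $(y,\Theta)$, where $y=\beta\sin Z+\zeta$ and $\Theta$ is an independent uniform angle. So P4 holds, and $\nu$ is the law of $1-\gamma y\sin\Theta$. In particular, $\Lambda$ is not identically zero.

For $c\ne0$, the number $|1-c\sin\Theta|$ is the modulus at $e^{i\Theta}$ of a quadratic polynomial whose leading coefficient has modulus $|c|/2$. Jensen's formula gives $\E\log|1-c\sin\Theta|\ge\log(|c|/2)$. Since $y$ is bounded and has a bounded density, $\E\log|y|$ is finite. Thus
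\[
\int\log|J|\,d\nu\ge\log(\gamma/2)+\E\log|y|>0
\]
for large $\gamma$, and Theorem~\ref{thm:steady} gives $\kappa^*=1$. \qed

\end{document}
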